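# Boundary Conditions at Infinity in Generic Asymptotically Autonomous Control Problems with Bounded States: Finite-Horizon Approximation and Non-Attainment

Claude

*Autonomous unpublished manuscript*

## Preface

Tauchnitz [13] leaves open when finite-horizon approximations converge for control problems with state constraints and a boundary condition at infinity. This paper answers the question for generic problems in the following class. The control set is compact and is a countable union of smooth manifolds. The state constraints keep the state bounded, and the integrand is bounded and carries a summable weight. The dynamics and constraints tend to smooth limits as $t\to\infty$. Neither convexity nor summability of the dynamics is required. "Generic" refers to the limit data and means: for all polynomial perturbations of a fixed, sufficiently high degree, outside a meagre null set.

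For these problems the boundary condition can be replaced by a fixed tolerance on a terminal window of fixed length. The finite-horizon values then converge for every initial condition and every cost of the above kind. If the integrand also has a generic smooth limit and the weight has a finite asymptotic discount rate, the infinite-horizon problem has no strong local minimum. The usual approximation, which imposes the terminal condition at a single instant, misses the value on an open set of problems.

**Contents.** 1. Boundary conditions over an infinite horizon. 2. Statement of the problem. 3. Reduction to a finite horizon. 4. Generic problems. 5. Problems with finite and infinite horizon. A. Joining trajectories under state constraints. B. Formal solutions.

## 1 Boundary conditions over an infinite horizon

A planning problem often prescribes a long-run goal $\lim_{t\to\infty}h(t,x(t))=0$. No finite piece of a trajectory shows whether this goal is met, and locally uniform limits need not preserve it.

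Tauchnitz [13, 14] proves a maximum principle for such problems under summability assumptions on the dynamics. Khlopin [9] obtains necessary conditions for asymptotic terminal constraints without these assumptions. Finite-horizon approximations are studied by Aseev & Kryazhimskii [1], Motta & Sartori [11] and Della Rossa & Freddi [4]. Their compactness arguments do not by themselves recover a boundary condition at infinity. In [13, Section 5.1], convergence of the values is therefore taken as a hypothesis.

If the goal is a controllable rest point away from the state constraints, one can steer into it at a late time. In general the set $h=0$ carries its own dynamics. Trajectories approaching it need not converge, their controls may chatter, and the state constraints may be active infinitely often.

We prove three results under assumptions (B1)–(B3) below.

- If the limit system has no abnormal extremal inside the target and satisfies a constraint qualification there, a terminal window gives a convergent approximation (Theorem 3.1).
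- For control sets that are countable unions of manifolds, the precise form of this regularity condition is generic (Theorem 4.1).
- Under the further assumption (B4) on the cost, the infimum is generically not attained, even locally (Theorems 4.1 and 4.2).

The first result follows Warga's principle that a gap between infima forces abnormality [15]. Motta, Rampazzo & Vinter [10] and Fusco & Motta [5] developed this principle for extensions of finite-horizon problems. Here the obstruction lies in the limit system.

The closest predecessors of the second result are the theorems of Bonnard & Kupka [2] and Chitour, Jean & Trélat [3] on singular trajectories of generic control-affine systems without state constraints. Our dimension count follows an idea of Gauthier & Kupka [7] for systems with more outputs than inputs. Lemma B.1 makes it applicable to smooth nonlinear systems with relaxed controls and measure multipliers. Measuring genericity on finite-dimensional families follows Hunt, Sauer & Yorke [8].

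## 2 Statement of the problem

We consider

$$J(x,u)=\int_0^\infty\omega(t)f(t,x(t),u(t))\,dt\to\inf,\tag{2.1}$$

$$\dot x(t)=\varphi(t,x(t),u(t)),\qquad u(t)\in U,\qquad g_j(t,x(t))\le0\quad(j=1,\dots,l),\tag{2.2}$$

$$x(0)\in X_0,\qquad\lim_{t\to\infty}h(t,x(t))=0.\tag{2.3}$$

The set $X_0\subseteq\mathbb R^n$ is arbitrary, controls are measurable, and $h$ takes values in $\mathbb R^s$ with $s\ge1$. A process on an interval is *feasible* if it satisfies (2.2). A feasible process on $\mathbb R_+$ is *admissible* if it satisfies (2.3). The infimum is $V\in\mathbb R\cup\{+\infty\}$. A *strong local minimum* minimizes $J$ among admissible processes whose trajectories are uniformly close to its own.

We assume throughout:

- **(B1)** The set $U\subset\mathbb R^m$ is compact and nonempty, and $\omega\in L_1(\mathbb R_+,\mathbb R_+)$. The maps $f,f_x,\varphi,\varphi_x,h$ are continuous, and $g$ is $C^1$.
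- **(B2)** There are $C^\infty$ maps $\bar\varphi(x,u),\bar g(x),\bar h(x)$, the *limit data*, such that $(\varphi,h,g,g_x,g_t)\to(\bar\varphi,\bar h,\bar g,\bar g_x,0)$ as $t\to\infty$, uniformly on compact sets.
- **(B3)** One ball contains every $x$ with $\bar g(x)\le0$ or with $g(t,x)\le0$ for some $t$. For $x$ in this ball, $t\ge0$ and $u\in U$, we have $|f|\le M$.

Only the non-attainment theorem also uses:

- **(B4)** The integrand $f$ tends to a $C^\infty$ function $\bar f(x,u)$, uniformly on compact sets. The weight is continuous and positive for large times, and $\omega(T+t)/\omega(T)\to e^{-\varrho t}$ locally uniformly in $t$ as $T\to\infty$, for some $\varrho\ge0$.

Exponential weights and Weibull densities with shape parameter at most one satisfy the condition on $\omega$.

A *relaxed control* is a measurable family $\nu=(\nu_t)$ of probability measures on $U$. A measure in place of the argument $u$ denotes integration over $u$. A *target process* is a pair $(\bar x,\nu)$ on an interval with

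$$\dot{\bar x}=\bar\varphi(\bar x,\nu_t),\qquad\bar g(\bar x)\le0,\qquad\bar h(\bar x)=0.$$

Its trajectory is a *target arc*.

Put $H=\langle p,\bar\varphi(x,u)\rangle-\lambda_0e^{-\varrho t}\bar f(x,u)$. A *multiplier* on $(a,b)$ consists of a real number $\lambda_0$ of either sign, a function $p$ of bounded variation, and finite measures $\mu_j\ge0$ concentrated on $\{t:\bar g_j(\bar x(t))=0\}$, such that

$$dp=-H_x(t,\bar x,\nu_t,p,\lambda_0)\,dt+\sum_j\nabla\bar g_j(\bar x)\,d\mu_j,\tag{2.4}$$

$$H(t,\bar x,\nu_t,p,\lambda_0)=\max_{u\in U}H(t,\bar x,u,p,\lambda_0)\quad\text{a.e.}\tag{2.5}$$

The process is an *extremal* on $(a,b)$ if it has a multiplier with $(\lambda_0,p)$ not almost everywhere zero. It is *abnormal* if it has such a multiplier with $\lambda_0=0$. Abnormality does not involve the cost.

**Definition 2.1.** The limit data are *regular* if the following hold.

- **(R0)** Wherever $\bar g\le0$ and $\bar h=0$, the gradients of the active $\bar g_j$ are linearly independent.
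- **(R1)** Along every target arc, for a dense set of times $t$, there are probability measures $\nu^\pm$ on $U$ with $\pm\langle\nabla\bar g_j(\bar x(t)),\bar\varphi(\bar x(t),\nu^\pm)\rangle>0$ for all active $j$.
- **(R2)** Every target arc is generated by some relaxed control with which it is abnormal on no subinterval.

Condition (R1) is a two-sided form of Soner's inward pointing condition [12]. For non-attainment we strengthen (R2) as follows.

- **(R3)** For every target process $(\bar x,\nu)$ there is a target process $(\bar x,\nu')$ that satisfies $\bar f(\bar x,\nu'_t)\le\bar f(\bar x,\nu_t)$ a.e. and is an extremal on no subinterval.

## 3 Reduction to a finite horizon

### 3.1 The approximation theorem

Let $V_T^{\varepsilon,L}$ be the infimum of $\int_0^T\omega f\,dt$ over feasible processes on $[0,T]$ with

$$x(0)\in X_0,\qquad\|h(t,x(t))\|\le\varepsilon\quad\text{for }T-L\le t\le T.\tag{3.1}$$

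This is a classical state-constrained problem.

**Theorem 3.1.** *Assume (B1)–(B3) and let the limit data be regular. There are $\varepsilon_0,L_0,T_0>0$, depending only on $\varphi,g,h,U$, with the following properties.*

*(a) Let $T\ge T_0$. If a feasible process on $[T,T+L_0]$ satisfies $\|h\|\le\varepsilon_0$, then some feasible process on $[T,\infty)$ starts from the same state and satisfies $h\to0$.*

*(b) For fixed $0<\varepsilon\le\varepsilon_0$ and $L\ge L_0$, we have $\lim_{T\to\infty}V_T^{\varepsilon,L}=V$ and*

$$V\le V_T^{\varepsilon,L}+2M\int_{T-L}^\infty\omega\,dt\qquad(T\ge T_0+L).\tag{3.2}$$

*If a global minimum exists, then also $V_T^{\varepsilon,L}\le V+M\int_T^\infty\omega\,dt$ for large $T$.*

*(c) Suppose that $\varphi,g,h$ do not depend on $t$ and that the sets $\varphi(x,U)$ are convex. Then in (a) one can achieve $h=0$ on $[T+1,\infty)$. The convergence in (b) and the estimate (3.2) also hold for $\varepsilon=0$.*

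The tolerance does not have to tend to zero, and the window does not have to grow. Regularity cannot be omitted.

**Example 3.2.** In [13, Example 3.2] one maximizes $\int_0^\infty e^{-\varrho t}(1-u)x\,dt$, where $0<\varrho<1$, subject to

$$\dot x=ux,\qquad u\in[0,1],\qquad x(0)=1,\qquad x(t)\to x_1>1.$$

An inactive state constraint gives (B3). The only target arc is $x\equiv x_1$, and it is abnormal with $p\equiv-1$. The maximum is $x_1^{1-\varrho}/\varrho$. With tolerance $\varepsilon$, the finite-horizon maxima have lower limit at least $(x_1+\varepsilon)^{1-\varrho}/\varrho$. □

### 3.2 Proof of the approximation theorem

We identify a process on $[T,T+L]$ with its shift to $[0,L]$. The Arzelà–Ascoli theorem and the weak\* sequential compactness of relaxed controls [15, Chapter IV] give the following fact.

**(K)** Suppose $T_k\to\infty$, and consider feasible processes on $[T_k,T_k+L]$ with $\max\|h\|\to0$. Then a subsequence converges to a target process, uniformly in the state and weak\* in the control. Likewise, the target arcs on a fixed compact interval form a compact set.

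Distances between trajectories are uniform distances.

**Lemma 3.3.** *Under the hypotheses of Theorem 3.1, for each $\eta>0$ there is $\delta>0$ such that the following hold for all sufficiently large $T$.*

*(a) For every target arc on $[-1,3]$, some feasible trajectory on $[T,T+2]$ lies within $\eta$ of its restriction to $[0,2]$.*

*(b) If two feasible trajectories $y,z$ on $[T,T+1]$ lie within $\delta$ of one target arc, then some feasible trajectory within $\eta$ of that arc joins $y(T)$ to $z(T+1)$.*

**Proof.** Take counterexamples with $T_k\to\infty$ and, for (b), with $\delta_k\to0$. By (K) we may assume that their target arcs converge to a target arc $\bar x$. We apply Lemma A.1 to $\bar x$, with the control from (R2) and the data $\varphi(T_k+t,\cdot)$, $g(T_k+t,\cdot)$.

For (a), choose times $a\in(-1,0)$ and $b\in(2,3)$ as in (R1). By (R0), both $\bar x(a)$ and $\bar x(b)$ are limits of points with $\bar g<0$. Hence they are limits of points satisfying the state constraints at times $T_k+a$ and $T_k+b$. Lemma A.1 joins these points by feasible trajectories converging to $\bar x$, a contradiction.

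For (b), choose $0<a<b<1$ as in (R1). Follow $y_k$ until $T_k+a$, pass to $z_k(T_k+b)$ by Lemma A.1, and then follow $z_k$. These trajectories converge to $\bar x$, again a contradiction. ∎

**Proof of Theorem 3.1.** (a) If the assertion fails, there are feasible trajectories $y_k$ on $[T_k,T_k+k]$, with $T_k\ge k$ and $\|h\|\le1/k$, whose initial states have no continuation of the required kind. By (K) and a diagonal argument, we may assume that they converge locally uniformly to a target arc $\bar x$ on $\mathbb R_+$.

Let $\delta$ correspond to $\eta=1$ in Lemma 3.3. Fix a large $k$, and put $T=T_k$ and $z_0=y_k|_{[T,T+2]}$. Lemma 3.3(a) provides feasible trajectories $z_i$ on $[T+i,T+i+2]$ for $i\ge1$. We can arrange that the distances of all $z_i$, $i\ge0$, from $\bar x(\cdot-T)$ are at most $\delta$ and tend to zero.

By Lemma 3.3(b) we can join $z_i(T+i+1)$ to $z_{i+1}(T+i+2)$ for every $i\ge0$. Applying that lemma with smaller and smaller $\eta$, we make the distances of the joining pieces from $\bar x(\cdot-T)$ tend to zero. Concatenate $z_0|_{[T,T+1]}$ with these pieces. The resulting feasible trajectory satisfies $x(t)-\bar x(t-T)\to0$, so $h(t,x(t))\to0$. This is a contradiction.

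(b) Take a process satisfying (3.1), keep it until time $T-L$, and continue it by (a). The cost increases by at most $2M\int_{T-L}^\infty\omega\,dt$, which proves (3.2). Conversely, each admissible process satisfies (3.1) for all large $T$, and truncation changes its cost by at most $M\int_T^\infty\omega\,dt$. This proves the remaining assertions.

(c) By convexity and Filippov's selection lemma, the arc $\bar x$ in the proof of (a) is itself a feasible trajectory. Lemma 3.3(b) joins $y_k$ to it on $[T_k,T_k+1]$. The same contradiction argument therefore gives constants for the exact form of (a).

Every admissible process can now be changed after an arbitrarily late time so that $h$ eventually vanishes. Hence $\limsup_TV_T^{0,L}\le V$. The proof of (3.2) is unchanged. ∎

### 3.3 On local minima

**Theorem 3.4.** *Under the hypotheses of Theorem 3.1, every strong local minimum remains a strong local minimum when the boundary condition at infinity is deleted.*

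**Proof.** Let $(x_*,u_*)$ be minimal within distance $2\eta$, and take $\delta\le\eta$ from Lemma 3.3. Let $(x,u)$ be feasible on $\mathbb R_+$, with $x(0)\in X_0$ and $\|x-x_*\|_\infty\le\delta/2$.

For large $T$, (K) shows that $x_*|_{[T,T+1]}$ lies within $\delta/2$ of a target arc. We can therefore pass from $x$ to $x_*$ during $[T,T+1]$. The resulting process is admissible and stays within $2\eta$ of $x_*$. Its cost tends to $J(x,u)$ as $T\to\infty$. Thus $J(x,u)\ge J(x_*,u_*)$. ∎

## 4 Generic problems

### 4.1 Regularity and non-attainment

**Theorem 4.1.** *Let $U$ be compact and a countable union of $C^\infty$ submanifolds of $\mathbb R^m$. Fix $C^\infty$ maps $\bar\varphi,\bar g,\bar h,\bar f$ with $s\ge1$, a number $\varrho\ge0$, and an integer $D\ge4(n+1)^2$. Perturb the maps by adding to their components polynomials of degree at most $D$ in their respective variables.*

*(a) Outside a meagre Lebesgue null set of perturbations of $(\bar\varphi,\bar g,\bar h)$, the data are regular.*

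*(b) Outside a meagre null set of perturbations of $(\bar\varphi,\bar g,\bar h,\bar f)$, the data are regular and satisfy (R3).*

*(c) If $U$ is convex and $\bar\varphi$ is affine in $u$, then (a) also holds within the perturbations that are affine in $u$.*

Every compact semialgebraic set $U$ is allowed. Taking the unperturbed maps to be zero shows that almost all polynomial data of degree $D$ are regular. Small perturbations, cut off outside a large ball, preserve (B1)–(B3). Hence, for such $U$, every problem of Section 2 can be approximated by regular ones.

**Theorem 4.2.** *Assume (B1)–(B4), and let the limit data be regular and satisfy (R3). Then every admissible process can be strictly improved by a modification on a bounded time interval that changes its trajectory arbitrarily little. In particular, whatever $X_0$ is, there is no strong local minimum.*

### 4.2 Proof of genericity

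The maximum principle supplies as many equations as there are unknown functions. Remaining in the target adds $s$ further equations. We show that the resulting system is generically unsolvable.

We prove (b). Deleting $\bar f$ and setting $\lambda_0=0$ throughout gives (a). In this subsection $\varphi,f,g,h$ denote the perturbed limit data, and $\pi$ is the vector of perturbation coefficients. For an index set $I$, write $g_I=(g_j)_{j\in I}$.

**Step 1: counting.** Consider smooth equations in $\pi$ and finitely many auxiliary unknowns. Suppose that the derivative with respect to $\pi$ is onto at every solution, and that there are more equations than auxiliary unknowns. The solutions then form a manifold of dimension less than $\dim\pi$. Its projection to the $\pi$-space is $\sigma$-compact and null, hence meagre. We discard countably many such projections.

For example, the system $g_I(x)=0$, $g_I'(x)^T\eta=0$, with $\eta$ on the unit sphere, has $n+|I|$ equations and $n+|I|-1$ unknowns. Discarding its projection gives (R0).

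**Step 2: charts of relaxed controls.** The probability measures on $U$ with at most $2n+1$ atoms are covered by countably many families

$$\nu(v)=\sum_{i=0}^q\alpha_i\delta_{u_i},\qquad v\in O\subseteq\mathbb R^d\text{ open}.$$

Here the $u_i$ are distinct and all $\alpha_i>0$. The parameter $v$ consists of $\alpha_1,\dots,\alpha_q$ and local coordinates of the $u_i$ on the submanifolds. We write $\chi(v)$ for the mean of a function $\chi(u)$ under $\nu(v)$.

We have $\partial_{\alpha_i}\chi(v)=\chi(u_i)-\chi(u_0)$. The other derivatives are $\alpha_i$ times tangential derivatives of $\chi$ at $u_i$. Consequently:

**(F)** The pair $(\chi(v),\chi_v(v))$ is a surjective linear function of the values and gradients of $\chi$ at the atoms. This linear map depends smoothly on $v$.

Put $P=e^{\varrho t}p$ and $\mathcal H=\langle P,\varphi(x,v)\rangle-\lambda_0f(x,v)$. If $\nu(v)$ maximizes $H$, then $\mathcal H_v=0$, because $O$ is open.

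**Step 3: moving formal solutions.** Fix a chart and an index set $I$. Consider $\dot x=\varphi(x,v)$, with smooth inputs $v(t)$ and $\eta(t)\in\mathbb R^{|I|}$, together with one of

$$\dot P=\varrho P-\mathcal H_x+g_I'(x)^T\eta,\tag{4.1}$$

$$P=g_I'(x)^T\eta,\qquad\lambda_0=0.\tag{4.2}$$

Put $N=2n+2$. We claim that, generically, no solution with $\dot x(0)\ne0$ and $(P(0),\lambda_0)\ne0$ satisfies

$$(h,\ g_I,\ \mathcal H_v)=O(t^N).\tag{4.3}$$

Condition (4.3) consists of $(s+|I|+d)N$ equations. The auxiliary unknowns are $x(0),P(0),\lambda_0$ and the first $N$ Taylor coefficients of $v$ and $\eta$. There are at most $2n+1+(|I|+d)N$ of them, which is fewer than the number of equations.

It remains to check surjectivity. The equations involve the data only through their $N$-jets at $x(0)$ and at the points $(x(0),u_i(0))$. Polynomials of degree at most $(2n+1)(N+1)-1\le D$ realize arbitrary $N$-jets at $2n+1$ distinct points. We may therefore test the derivative on arbitrary smooth perturbations, keeping the initial values and inputs fixed.

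Since $\dot x(0)\ne0$, there is a smooth function $\theta$ with $\theta(x(t))=t$ near $t=0$. Let $0\le r<N$.

- Perturbing a component of $h$ by $\theta^r$ changes that output by $t^r$ and changes nothing else.
- Perturbing $g_j$ by $\theta^r$ changes that output by $t^r$. Among the other outputs it affects only $\mathcal H_v$.
- Fix a coordinate vector $e\in\mathbb R^d$. By (F) there is a smooth function $\chi(t,u)$ with $\chi(t,v(t))=0$ and $\chi_v(t,v(t))=e$ near $t=0$. Choose $c\in\mathbb R^{n+1}$ with $\langle(P(0),-\lambda_0),c\rangle=1$, and perturb $(\varphi,f)$ by $\theta(x)^r\chi(\theta(x),u)\,c$.

Along the solution, the mean of the last perturbation vanishes and its $x$-derivative is $O(t^r)$. It therefore leaves $x,h,g_I$ unchanged and varies $P$ by $O(t^{r+1})$. It varies $\mathcal H_v$ by $t^re+O(t^{r+1})$.

These variations form a triangular spanning system. Step 1 proves the claim.

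**Step 4: rest points.** Consider

$$\varphi(x,v)=0,\qquad h(x)=0,\qquad g_I(x)=0.\tag{4.4}$$

The number of equations minus the number of unknowns is $s+|I|-d$. We call this difference the excess. Put $A=\varphi_x$, $B=\varphi_v$ and $C=g_I'$. By (F), the values in (4.4) and the derivatives $A,B,f_x,f_v$ can be varied independently while $C$ is kept fixed.

First adjoin $B^TC^T\eta=0$, with $\eta$ on the unit sphere and $C^T\eta\ne0$. Varying $B$ gives surjectivity, and the excess becomes $s+1$. Thus, generically, $CB$ has full row rank at every rest point in the target. In particular $d\ge|I|$. Moreover $v\mapsto C\varphi(x,v)$ is a submersion at a zero, so the inequalities in (R1) can be satisfied there.

Now take the constant process $(x,\nu(v))$, with $I$ its full active set, and suppose that it is an extremal on some interval. Then

$$dP=(\varrho P-A^TP+\lambda_0f_x)\,dt+C^Te^{\varrho t}d\mu_I,\qquad B^TP=\lambda_0f_v.$$

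Differentiate the second identity as a distribution. Since $(CB)^T$ is injective, $e^{\varrho t}d\mu_I$ has a density that is a fixed linear function of $(P,\lambda_0)$. Hence $(P,\lambda_0)$ solves a real linear differential equation with constant coefficients. The span of its values is a nonzero invariant subspace. Its complexification contains an eigenvector, which satisfies

$$\kappa P=\varrho P-A^TP+\lambda_0f_x+C^T\eta,\qquad B^TP=\lambda_0f_v,\qquad\kappa\lambda_0=0.\tag{4.5}$$

There are three cases.

1. If $\lambda_0\ne0$, then $\kappa=0$. Normalize $\lambda_0=1$ and take real parts. This adds $n+d$ equations and $n+|I|$ unknowns to (4.4). Varying $f_x,f_v$ gives surjectivity.
2. If $\lambda_0=0$ and $\kappa$ is real, take $P$ and $\eta$ real with $\|P\|=1$. The counts are the same, and varying $A,B$ gives surjectivity.
3. If $\lambda_0=0$ and $\kappa$ is not real, then $\operatorname{Re}P$ and $\operatorname{Im}P$ are independent. Normalize one coordinate of $P$ to $1$. Both counts double, and varying $A,B$ again gives surjectivity.

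The excess is $s$ in the first two cases and $s+d-|I|\ge s$ in the third. Generically, therefore, these constant processes are extremals on no interval.

**Step 5: arbitrary target processes.** Fix $\pi$ outside all discarded sets, and let $(x,\nu)$ be a target process. On each maximal interval on which $x$ is constant, replace $\nu_t$ by a constant measure that minimizes the mean of $f$ among measures for which the mean of $\varphi$ is zero. By Carathéodory's theorem, $n+2\le2n+1$ atoms suffice. The resulting control $\nu'$ generates $x$ and does not increase the integrand.

Take a multiplier for $(x,\nu')$ on any subinterval. Suppose that $\dot x\ne0$ and $(P,\lambda_0)\ne0$ on a non-null set of times. Almost everywhere, $P$ is differentiable and its derivative is the density of the absolutely continuous part of $dP$. Also, $\nu'_t$ is concentrated on the compact set of maximizers of $H$.

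By Carathéodory's theorem, some measure with at most $2n+1$ atoms in that set has the same means of $\varphi$ and $H_x$. One chart and one active set $I$ occur for a non-null set of these times. On this set we have $\dot x=\varphi(x,v)$, equation (4.1), and $(h,g_I,\mathcal H_v)=0$. Lemma B.1 produces a solution excluded in Step 3.

Thus $(P,\lambda_0)=0$ almost everywhere on $\{\dot x\ne0\}$. By Step 4, the same holds on intervals where $x$ is constant. The zeros of $(P,\lambda_0)$ are therefore dense. Since $P$ has only countably many discontinuities, the multiplier is trivial. This proves (R3), and hence (R2).

It remains to prove (R1). Almost everywhere, $\langle\nabla g_j,\dot x\rangle=0$ for all active $j$. Suppose that $\nu^+$ or $\nu^-$ fails to exist at such a time. Separate the convex set $g_I'(x)\operatorname{co}\varphi(x,U)$ from the corresponding open orthant. This gives $\eta\ne0$ such that $P=g_I'(x)^T\eta$ satisfies

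$$\langle P,\varphi(x,u)\rangle\le0=\langle P,\dot x\rangle\qquad(u\in U).$$

By (R0), $P\ne0$. Writing $\dot x=\varphi(x,v)$ in a chart, we obtain (4.2) and $\mathcal H_v=0$. By Lemma B.1 and Step 3, this happens only on a null subset of $\{\dot x\ne0\}$. Step 4 covers the intervals of rest. Hence (R1) holds.

For (c), replace each relaxed control by its barycentre. Only charts with one atom are then needed. For these charts (F) holds with affine functions $\chi$, so all perturbations of $\varphi$ used above can be taken affine in $u$. ∎

### 4.3 Proof of non-attainment

Let $(x_*,u_*)$ be admissible. By (K), its shifts by suitable times $T_k\to\infty$ converge on $[0,1]$ to a target process $(\bar x,\nu)$. Choose $0<a<b<1$ as in (R1), and $\nu'$ as in (R3). Put

$$c_k=\frac1{\omega(T_k)}\int_{T_k+a}^{T_k+b}\omega f(t,x_*,u_*)\,dt,\qquad c'=\int_a^be^{-\varrho t}\bar f(\bar x,\nu'_t)\,dt.$$

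By (B4) and weak\* convergence, $\lim c_k$ exists and is at least $c'$.

Adjoin a cost coordinate, with derivative $\omega(T_k+t)f(T_k+t,x,u)/\omega(T_k)$ in the $k$-th system and $e^{-\varrho t}\bar f(x,u)$ in the limit system. Abnormal multipliers of the extended limit system are exactly the nontrivial multipliers in (2.4)–(2.5), with last component $-\lambda_0$. Lemma A.1 therefore applies to the extension of $(\bar x,\nu')$.

For large $k$ it joins

$$(x_*(T_k+a),\,0)\qquad\text{to}\qquad\bigl(x_*(T_k+b),\ \min\{c_k,c'\}-1/k\bigr).$$

Insert this piece into $(x_*,u_*)$. The new process is admissible and has strictly smaller cost. Its distance from $x_*$ tends to zero. ∎

## 5 Problems with finite and infinite horizon

### 5.1 On terminal conditions at a single instant

The approximation in [13] requires only $h(T,x(T))=0$. Its value is $V_T^{0,0}$. Regularity does not make this approximation converge to $V$.

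**Example 5.1.** Minimize $-\int_0^\infty e^{-t}x\,dt$ subject to

$$\dot x=2\sin^2x+u,\quad|u|\le1,\quad x^2\le25,\quad x(0)=0,\quad h(x)=x(x-3\pi/2).$$

All velocities at $\pi/2$ and at $3\pi/2$ are positive. The only target arc is $x\equiv0$, and the maximum condition forces $p=0$ when $\lambda_0=0$. So the data are regular.

Admissible trajectories tend to $0$ and hence never exceed $\pi/2$. A finite-horizon trajectory may run to $\pi$, wait there, and reach $3\pi/2$ at time $T$. If $\hat x$ is the solution for $u=1$, then

$$\limsup_{T\to\infty}V_T^{0,0}\le-\int_0^\infty e^{-t}\min\{\hat x,\pi\}\,dt<-\int_0^\infty e^{-t}\min\{\hat x,\pi/2\}\,dt\le V<\infty.$$

The argument uses only strict sign conditions and the simplicity of the zeros of $h$. The gap and the existence of admissible processes therefore persist under $C^1$-small autonomous perturbations. □

Hypothesis (H) in [13] asks for an admissible process whose cost is $\lim_TV_T^{0,0}$, and Lemma 5.3 there concludes that this process is optimal. With a boundary condition at infinity, this needs a further assumption. Take

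$$\dot x=-x-e^{-2t}u,\quad u\in[0,1],\quad x(0)=\tfrac12,\quad h=x,\quad J=\int_0^\infty e^{-t}u\,dt.$$

Every control is admissible, so $V=0$. But $x(T)=0$ forces the truncated cost to equal $1/2$. Thus (H) holds with a process that is not optimal.

Under the hypotheses of Theorem 3.1(c) the conclusion of that lemma is valid, because $V_T^{0,0}\le V_T^{0,L}\to V$.

### 5.2 The relation between the problem classes

Under (B1)–(B3), a problem with regular limit data has a value that is the limit of classical finite-horizon values. Nearly optimal finite-horizon processes, continued by Theorem 3.1(a), form a minimizing sequence whenever $V$ is finite. If (B4) and (R3) also hold, there is no optimum to which this sequence could converge.

By Theorem 3.4, a boundary condition at infinity can bind at a strong local minimum only when the limit data are irregular, as in Example 3.2. We prove no convergence result for irregular limit data or for unbounded states. The constants $\varepsilon_0,L_0,T_0$ come from compactness and are not explicit.

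## Appendix A. Joining trajectories under state constraints

The next lemma combines the classical chattering and fixed-point argument of Gamkrelidze [6] and Warga [15] with estimates at endpoints where state constraints are active.

**Lemma A.1.** *Let $\psi(t,x,u)$ and $\gamma(x)$ be smooth. Let $(\bar x,\nu)$ be a relaxed process of $\dot x=\psi$ on $[a,b]$ with $\gamma(\bar x)\le0$. Assume:*

1. *The gradients of the active $\gamma_j$ are independent at every $\bar x(t)$.*
2. *There are probability measures $\nu^\pm$ with $\langle\nabla\gamma_j,\psi(a,\bar x(a),\nu^-)\rangle<0$ for all $j$ active at $a$, and $\langle\nabla\gamma_j,\psi(b,\bar x(b),\nu^+)\rangle>0$ for all $j$ active at $b$.*
3. *With $H=\langle p,\psi\rangle$, the process is abnormal on no subinterval.*

*Let $\psi_k$ and $\partial_x\psi_k$ be continuous. Suppose that, on compact sets, $\psi_k\to\psi$ uniformly and $\gamma^k(t,x)\to\gamma(x)$ in $C^1$. Let $y_k\to\bar x(a)$ and $z_k\to\bar x(b)$ satisfy $\gamma^k(a,y_k)\le0$ and $\gamma^k(b,z_k)\le0$.*

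*Then for large $k$ there are ordinary processes of $\dot x=\psi_k$ that join $y_k$ to $z_k$ and satisfy $\gamma^k(t,x(t))\le0$. Their trajectories converge uniformly to $\bar x$.*

**Proof.** Gradients are evaluated along $\bar x$. Put $A=\psi_x(t,\bar x,\nu_t)$, with transition matrix $Y(\tau,t)$. A *variation* is a solution of

$$\dot\xi=A\xi+w,\qquad w=\kappa\,[\psi(t,\bar x,\nu'_t)-\psi(t,\bar x,\nu_t)],$$

where $\kappa\ge0$ is a constant and $\nu'$ is a relaxed control. Variations form a convex cone and can be concatenated.

**Step 1: duality.** Let $[a',b']\subseteq[a,b]$ and $e\in\mathbb R^n$. Let $\mu_j\ge0$ be finite measures on the active times in $[a',b']$. Put

$$\Lambda(\xi)=\sum_j\int\langle\nabla\gamma_j,\xi\rangle\,d\mu_j,\qquad p(t)=-Y(b',t)^Te-\sum_j\int_{[t,b']}Y(\tau,t)^T\nabla\gamma_j\,d\mu_j(\tau).$$

Then $p$ solves the adjoint equation, and

$$\Lambda(\xi)+\langle e,\xi(b')\rangle=-\langle p(a'),\xi(a')\rangle-\int_{a'}^{b'}\langle p,w\rangle\,dt.$$

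Suppose this expression is bounded below on the variations with a given initial value. Then $\int\langle p,w\rangle\,dt\le0$ for all $w$, which is the maximum condition. Assumption 3 gives $p=0$ a.e. Assumption 1 then gives $\mu_j=0$ on $(a',b')$.

Taking $\mu=0$ shows that the convex set of endpoints $\xi(b')$ lies in no half-space. Hence any two vectors can be joined by a variation on $[a',b']$.

**Step 2: an inward variation.** Put $\beta(t)=\min\{t-a,b-t\}$. We construct a variation $\xi$ with $\xi(a)=\xi(b)=0$ and a number $c>0$ such that

$$\gamma_j(\bar x(t))+\langle\nabla\gamma_j,\xi(t)\rangle\le-c\beta(t)\qquad\text{for all }j,t.\tag{A.1}$$

Near $a$, use $\kappa=1$ and $\nu'=\nu^-$. Then

$$\xi(t)=(t-a)\psi(a,\bar x(a),\nu^-)-(\bar x(t)-\bar x(a))+O((t-a)^2).$$

By assumption 2, (A.1) holds on some interval $[a,a']$. Solving backwards from $\xi(b)=0$ with $\nu^+$ gives (A.1) on some $[b',b]$, where $a'<b'$.

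Let $\Xi$ be the set of variations on $[a',b']$ that connect these two pieces. It is convex, and nonempty by Step 1. We claim that some $\xi\in\Xi$ satisfies $\langle\nabla\gamma_j,\xi\rangle<0$ at all active times in $[a',b']$.

Otherwise, the Hahn–Banach and Riesz theorems give measures $\mu_j\ge0$, not all zero, with $\Lambda\ge0$ on $\Xi$. Since the endpoint map is onto, finite-dimensional separation supplies a multiplier $e$ for the constraint at $b'$. Thus $\Lambda(\xi)+\langle e,\xi(b')\rangle$ is bounded below when that constraint is dropped. By Step 1, the measures are concentrated on $\{a',b'\}$. At these two points (A.1) already holds, so $\Lambda<0$ on $\Xi$. This contradiction proves the claim.

Concatenate the three pieces and multiply by a small positive number. This gives (A.1), with a smaller $c$ and with $\kappa\le1/2$.

**Step 3: stability of the constraints.** Define

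$$\|R\|_*=\sup|R|+\sup_{t>a}\frac{|R(t)-R(a)|}{t-a}+\sup_{t<b}\frac{|R(t)-R(b)|}{b-t}.$$

Put $\Gamma_j^\varepsilon=\gamma_j(\bar x)+\varepsilon\langle\nabla\gamma_j,\xi\rangle$. For $0<\varepsilon\le1$ we have $\Gamma_j^\varepsilon\le\varepsilon\Gamma_j^1$. There is $c_1>0$, independent of $\varepsilon$, such that

$$\|\Gamma-\Gamma_j^\varepsilon\|_*\le c_1\varepsilon,\quad\Gamma(a)\le0,\quad\Gamma(b)\le0\qquad\Longrightarrow\qquad\Gamma\le0.\tag{A.2}$$

To see this, consider the left half of $[a,b]$. If $j$ is active at $a$, then $\Gamma_j^\varepsilon(a)=0$, and $\Gamma(t)\le(c_1-c)\varepsilon(t-a)$. Otherwise $\Gamma_j^1$ has a negative maximum on this half. The right half is symmetric.

By Step 1, choose variations $\hat\xi^0,\dots,\hat\xi^n$ starting at zero whose endpoints span a simplex with $0$ in its interior. Scale them so that $\|\langle\nabla\gamma_j,\hat\xi^i\rangle\|_*\le c_1/2$, and so that each $\xi+\hat\xi^i$ is generated by a relaxed control $\nu^i$ with $\kappa=1$.

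For $\theta$ in the standard simplex, let $x^\theta$ start at $\bar x(a)$ with control $\nu^\theta=(1-\varepsilon)\nu+\varepsilon\sum_i\theta_i\nu^i$. Uniformly in $\theta$,

$$x^\theta=\bar x+\varepsilon\Bigl(\xi+\sum_i\theta_i\hat\xi^i\Bigr)+O(\varepsilon^2)\quad\text{in }W^1_\infty.\tag{A.3}$$

Thus $\|\gamma_j(x^\theta)-\Gamma_j^\varepsilon\|_*\le3c_1\varepsilon/4$ for small $\varepsilon$.

**Step 4: ordinary controls.** Fix a small $\varepsilon$. Partition $U$ into finitely many Borel sets $U_r$ of diameter at most $1/k$, and choose $u_r\in U_r$. Partition $(a,b)$, locally finitely, into intervals $Q$ with $|Q|\le\inf_Q\beta/k$. On each $Q$, use the values $u_r$ consecutively, for the durations $\int_Q\nu_t^\theta(U_r)\,dt$. The resulting control $u_k^\theta$ depends continuously in measure on $\theta$.

Let $y(t,u)$ range over a bounded equicontinuous family. Replacing $\nu^\theta$ by $u_k^\theta$ changes its integral over a whole interval $Q$ by $o(1)|Q|$, and over a part of $Q$ by $O(|Q|)$. Hence, uniformly in $y$ and $\theta$,

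$$\Bigl\|\int_a^{\,\cdot}[y(t,u_k^\theta)-y(t,\nu_t^\theta)]\,dt\Bigr\|_*\to0.\tag{A.4}$$

Let $x_k^\theta$ solve $\dot x=\psi_k(t,x,u_k^\theta)$ with $x(a)=y_k$. By (A.4) and Gronwall's inequality, it exists on $[a,b]$ for large $k$ and tends to $x^\theta$, uniformly in $t$ and $\theta$. Apply (A.4) also to $y=\langle\nabla\gamma_j(x^\theta),\psi(t,x^\theta,u)\rangle$. The chain rule and the $C^1$ convergence of $\gamma^k$ then give

$$\sup_\theta\|\gamma_j^k(\cdot,x_k^\theta)-\gamma_j(x^\theta)\|_*\to0.$$

By (A.3), the continuous map $\theta\mapsto(x_k^\theta(b)-z_k)/\varepsilon$ differs from $\sum_i\theta_i\hat\xi^i(b)$ by $O(\varepsilon)+o(1)$. Brouwer's theorem gives a zero of this map for large $k$. The corresponding trajectory satisfies the state constraints by (A.2), and lies within $O(\varepsilon)$ of $\bar x$. Letting $\varepsilon\to0$ sufficiently slowly with $k$ completes the proof. ∎

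## Appendix B. Formal solutions

A smooth function is *flat* at a point if it vanishes there together with all its derivatives. Non-null sets in this appendix need not be measurable.

**Lemma B.1.** *Let $\Psi(z,w)$ and $\Phi(z,w)$ be smooth on an open set. Let $z(\cdot)$ be differentiable at every point of a non-null set $E\subset\mathbb R$, and let $w(\cdot)$ be any function on $E$. Suppose that*

$$\dot z=\Psi(z,w),\qquad\Phi(z,w)=0\qquad\text{on }E.$$

*Then there are $t_0\in E$ and a smooth solution $(\tilde z,\tilde w)$ of $\dot{\tilde z}=\Psi(\tilde z,\tilde w)$ near $0$, starting at $(z(t_0),w(t_0))$, for which $\Phi(\tilde z,\tilde w)$ is flat at $0$.*

**Proof.** Write $\zeta=(z,w)$. Among the smooth submanifolds that contain $\zeta(t)$ for a non-null set of $t\in E$, choose one, $S$, of least dimension. Shrink $E$ to that set.

Suppose a smooth function on $S$ vanishes along $\zeta(E)$. Then it is flat on $S$ at $\zeta(t)$ for almost all $t\in E$. Indeed, at a zero of finite order, one of its partial derivatives (possibly the function itself) vanishes and has nonzero differential. Such zeros lie in countably many hypersurfaces of $S$. By minimality, each of these is visited only on a null set. This observation remains valid when $S$ is replaced by an open subset and $E$ by a non-null subset.

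Shrink $E$ so that it is bounded and so that the projection $S\ni(z,w)\mapsto z$ has constant rank $r$ along $\zeta(E)$. After shrinking again, $\zeta(E)$ lies in one coordinate cube $(\sigma,\tau)\in\mathbb R^r\times\mathbb R^e$ of $S$, where $\sigma$ consists of $r$ components of $z$. We may assume that the chart extends beyond the closed cube.

Write $z=Z(\sigma,\tau)$ on $S$. By the rank condition, $Z_\tau=0$ along $\zeta(E)$. After removing a null set, $Z_\tau$ is flat at all these points. We claim that

$$\dot z=Z_\sigma\dot\sigma\quad\text{almost everywhere on }E.\tag{B.1}$$

Otherwise there is a non-null set $E'$ on which $\dot z$ is bounded and $\|\dot z-Z_\sigma\dot\sigma\|\ge c>0$. Given $\varepsilon>0$, countable subadditivity lets us shrink $E'$ so that

$$\|z(t')-z(t)-\dot z(t)(t'-t)\|\le\varepsilon|t'-t|\qquad(t,t'\in E').$$

As in the proof of Sard's theorem, divide $(t,\tau)$-space into cubes of side $\delta$. Only $O(\delta^{-e-1})$ cubes are visited. One of them therefore receives a set of times of outer measure at least $2c'\delta^{e+1}$, with $c'>0$ independent of $\delta$. So there are $t,t'\in E'$ with

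$$c'\delta^{e+1}\le|t'-t|\le\delta,\qquad\tau'-\tau=O(\delta),\qquad\sigma'-\sigma=O(|t'-t|).$$

Flatness and Taylor's formula give, with uniform constants,

$$Z(\sigma',\tau')-Z(\sigma',\tau)=O(\delta^{e+2}),\qquad Z(\sigma',\tau)-Z(\sigma,\tau)=Z_\sigma\,(\sigma'-\sigma)+O(|t'-t|^2).$$

Add these relations and divide by $t'-t$. We obtain $c\le\varepsilon(1+\sup\|Z_\sigma\|)+O(\delta)$, which is false for small $\varepsilon$ and $\delta$. This proves (B.1).

Let $\Psi^\sigma$ denote the components of $\Psi$ that belong to $\sigma$. The functions $\Phi$ and $\Psi-Z_\sigma\Psi^\sigma$ vanish at $\zeta(t)$ for almost all $t\in E$. Hence both are flat on $S$ at some point $\zeta(t_0)$.

Let $(\hat z,\tilde w)$ be the curve in $S$ that starts at this point and satisfies $\dot\sigma=\Psi^\sigma$ and $\dot\tau=0$. Then $\Phi(\hat z,\tilde w)$ and $\dot{\hat z}-\Psi(\hat z,\tilde w)$ are flat at $0$. By Gronwall's inequality, the exact solution $\tilde z$ with the same input and initial value differs from $\hat z$ by a flat function. Thus $\Phi(\tilde z,\tilde w)$ is flat at $0$. ∎
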